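\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathcal C}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\lip}[2]{\mathrm{Lip}(#1\to #2)}
\newcommand{\jb}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\begin{document}
\title{Lipschitz transport for log-concave measures\\ with reflection symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct transport maps with dimension-free Lipschitz constants onto
reflection-invariant log-concave measures, assuming only that the restrictions to
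the lines orthogonal to the mirrors have uniform tails $e^{-|t|^p}$. For
unconditional measures and $1\le p\le2$, the source has density proportional to
$e^{-\sum|x_i|^p}$. For any finite reflection group without fixed vectors, it is
an exponential model if $p=1$ and the Gaussian measure if $p>2$. In particular,
every unconditional log-concave measure on $[-1,1]^n$ is the image of the standard
Gaussian measure of $\R^n$ by a map with a universal Lipschitz constant.
\end{abstract}

\section{Introduction}

A Lipschitz change of variables carries isoperimetric, spectral and concentration
estimates all at once from a model measure to its image. For probability measures
$\nu,\mu$ on $\R^n$, let $\lip\nu\mu$ be the infimum of the Lipschitz constants of
the maps $\R^n\to\R^n$ which push $\nu$ onto $\mu$. Let $\gamma_n$ be the standard
Gaussian measure and $d\mu=e^{-\Phi}dx$. Caffarelli's theorem~\cite{Ca} states that
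\begin{equation}\label{caff}
D^2\Phi\ge\id\quad\Longrightarrow\quad\lip{\gamma_n}\mu\le1 .
\end{equation}
Kim and E.~Milman~\cite{KM} extended it to certain products of radial log-concave
measures, the target being a log-concave perturbation with the same symmetries.
When $\Phi$ is merely convex, Mikulincer and Shenfeld~\cite{MS} bounded
$\lip{\gamma_n}\mu$ by a constant times the diameter of the support (see~\cite{Gw}
for the Brenier map). For measures on the cube $[-1,1]^n$ this is of order $\sqrt n$.

Our starting point is the work of Barthe and Cordero-Erausquin~\cite{BC}, which
develops that of Klartag~\cite{K1}. Let $W$ be a finite group generated by
reflections, with no non-zero fixed vector, and let $\mu$ be log-concave and
$W$-invariant. If $\alpha$ is a unit normal to a mirror and $x\in\alpha^\perp$, we
call $x+\R\alpha$ a \emph{root line}. We write $\mu_{x,\alpha}$ for the even
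probability measure on $\R$ with density proportional to $e^{-\Phi(x+t\alpha)}$.
It is shown in~\cite{BC}, when the spectral gap is attained, that the Poincar\'e
constants satisfy
\begin{equation}\label{bc}
\mathrm{c_p}(\mu)\le\sup_{x,\alpha}\mathrm{c_p}(\mu_{x,\alpha}).
\end{equation}
In this respect $\mu$ behaves like a product measure. A product measure can also be
transported one coordinate at a time. \emph{Is there a map behind~\eqref{bc}? That
is, do the root lines control Lipschitz transport onto $\mu$?}

Up to universal constants, they do. For $p\ge1$ set
$$s_p(\mu):=\inf\Big\{s>0\,;\ \int e^{|t/s|^p}d\mu_{x,\alpha}(t)\le e
\ \text{ for all root lines}\Big\}.$$
By~\cite{Bo}, $s_1(\mu)^2$ is comparable to the right-hand side of~\eqref{bc}, and
$s_2(\mu)^2$ to the analogous supremum of log-Sobolev constants. Let $\nu_p$ have
density proportional to $e^{-|t|^p}$. For \emph{unconditional} measures, that is
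when $W$ is the group of sign changes, Theorem~\ref{th:unc} gives
$$\lip{\nu_p^{\otimes n}}\mu\le C\,s_p(\mu),\qquad 1\le p\le2 .$$
For instance, if $\Phi$ is convex and unconditional, then~\eqref{caff} holds up to a
constant as soon as the \emph{diagonal entries} of $D^2\Phi$ are at least $1$. For an
arbitrary group $W$, Theorem~\ref{th:gen} gives
$$\lip{\mathcal E_W}\mu\le C\,s_1(\mu),\qquad
\lip{\gamma_n}\mu\le\frac{C\,s_p(\mu)}{\sqrt{p-2}}\quad(2<p\le3),$$
where $\mathcal E_W$ is an exponential measure depending only on $W$. In particular,
the diameter in the bound of~\cite{MS} can be replaced by the longest chord
orthogonal to a mirror. The Gaussian bound with $p=2$ holds whenever $-\id\in W$.
We do not prove it for the other groups, among them the group of the simplex.

For functional inequalities, the dependence on the dimension has recently been
removed under assumptions on marginals, which are weaker than ours. See
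\cite{MZ,SZ,BKL} for the Poincar\'e inequality and~\cite{OA} for the log-Sobolev
inequality, and~\cite{CG} for earlier transport-entropy inequalities in the
unconditional case. These results do not provide a Lipschitz map from a model
measure. To our knowledge, the best bound on $\lip{\gamma_n}\mu$ in the literature
was of order $\sqrt n$, even for unconditional convex bodies in the cube.

\bigskip

Section~\ref{sec:gen} contains three elementary tools. Section~\ref{sec:unc} treats
unconditional measures, through a weighted estimate for optimal transport which
rests on the $L^2$ method of~\cite{BC}. Section~\ref{sec:contr} extends the theorem of
Kim and Milman to reflection groups and to some sources which are not log-concave.
This is applied to general groups in Section~\ref{sec:groups}. Section~\ref{sec:appl}
deals with convex bodies and conservative spin systems, and an Appendix gathers the
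facts on chambers that we need. Both main proofs gain convexity from a non-linear
change of variables. For unconditional measures, this idea was used for functional
inequalities in~\cite{K2,KoM,MZ}. Here the difficulties are to cross the mirrors and
to keep the final map Lipschitz.

\bigskip

It remains to fix the notation. Log-concave measures are probability measures with
a density $e^{-\Phi}$. We call $\Phi$ the potential and set it equal to $+\infty$
outside the interior of the support; only root lines meeting this interior are
considered. The letters $c,C$ denote positive universal constants, and $A\approx B$
means $cA\le B\le CA$. We put $\jb s=\sqrt{1+s^2}$ and $x_\alpha=x\cdot\alpha$.

Fix a closed chamber $\CC$ of $W$. From now on $\alpha$ runs over the unit normals
to the mirrors such that $x_\alpha\ge0$ on $\CC$. As in the appendix of~\cite{BC},
\begin{equation}\label{decomp}
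\sum_\alpha c_\alpha\,\alpha\otimes\alpha=\id,
\end{equation}
where $c_\alpha$ is the dimension of the irreducible component containing $\alpha$,
divided by its number of mirrors. The measure $\mathcal E_W$ has density
proportional to $e^{-N}$, with $N(x)=\sum c_\alpha|x_\alpha|$. For the group of sign
changes it is $\nu_1^{\otimes n}$.

\section{Generalities on root lines and Lipschitz images}\label{sec:gen}

\begin{fact}\label{f:closed}
If $\sigma_k\to\sigma$ and $\nu_k\to\nu$ weakly, then
$\lip\sigma\nu\le\liminf\lip{\sigma_k}{\nu_k}$.
\end{fact}
\begin{proof}
Some ball $B$ has mass greater than $1/2$ for all these measures. A map pushing
$\sigma_k$ onto $\nu_k$ therefore sends a point of $B$ into $B$, and the
Arzel\`a--Ascoli theorem applies.
\end{proof}

The tail assumption is used in the following form.

\begin{lemma}\label{l:tail}
Let $p\ge1$ and $s_p(\mu)\le1/8$. Then, on every root line,
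\begin{equation}\label{Hp}
t\mapsto\Phi(x+t\alpha)-\tfrac1p(t^p-1)_+\quad\text{is non-decreasing on }\R_+ .
\end{equation}
\end{lemma}
\begin{proof}
Let $T/8$ have law $\mu_{x,\alpha}$, and let $g$ be the density of $T$, which is even
and log-concave. Since $\E|T|\le1$, we have $g(0)\ge\frac14\mathbb P(|T|\le2)\ge\frac18$.
For $t\ge1$, Markov's inequality gives
$g(8t)\le\frac1{4t}\mathbb P(T\ge4t)\le\frac e8e^{-(4t)^p}$. Hence
$\Phi(x+t\alpha)-\Phi(x)\ge(4t)^p-1\ge t^p$. By convexity, the slope at $t\ge1$ is at
least $t^{p-1}$. On $[0,1]$ it is non-negative.
\end{proof}

Let $\Theta$ be an unconditional function on $\R^n$ and $\bar\Theta$ a finite even
function on $\R$. We write $\Theta\succeq\bar\Theta$ (resp.\ $\Theta\preceq\bar\Theta$)
if, for every $i$, $\Theta(x)-\bar\Theta(x_i)$ is non-decreasing (resp.\
non-increasing) in $|x_i|$. Set $\Lambda\Theta(u)=\log\int e^{u\cdot y-\Theta(y)}dy$.

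\begin{fact}\label{f:order}
Assume that $\Lambda\Theta$ and $\Lambda\bar\Theta$ are finite. If
$\Theta\succeq\bar\Theta$, then $\Lambda\Theta\preceq\Lambda\bar\Theta$. Moreover the mean
of $y_i^2$ for the normalized density $e^{u\cdot y-\Theta(y)}$ is at most the mean of
$t^2$ for the normalized density $e^{u_it-\bar\Theta(t)}$. If $\Theta\preceq\bar\Theta$,
then $\Lambda\Theta\succeq\Lambda\bar\Theta$.
\end{fact}
\begin{proof}
Take $u_i\ge0$ and condition on $(y_j)_{j\ne i}$. The densities of $|y_i|$ and $|t|$
have a monotone ratio, so these variables are stochastically ordered. It remains
to note that $\partial_i\Lambda\Theta(u)$ is the mean of $|y_i|\tanh(u_i|y_i|)$, a
non-decreasing function of $|y_i|$.
\end{proof}

\section{Unconditional measures}\label{sec:unc}

\begin{theorem}\label{th:unc}
Let $\mu$ be an unconditional log-concave measure on $\R^n$ and $1\le p\le2$. Then
$\lip{\nu_p^{\otimes n}}\mu\le C\,s_p(\mu)$.
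\end{theorem}

After a dilation we may assume~\eqref{Hp}. This means that $\Phi\succeq\bar\Phi$, where
$\bar\Phi(t)=\frac1p(|t|^p-1)_+$. Let $\bar\mu$ be the probability measure on $\R$ with
density proportional to $e^{-\bar\Phi}$. It satisfies~\eqref{Hp} too. Every
construction below is also carried out for $\bar\mu$, and the result is marked with a bar.

The first step is to smooth $\mu$ and pass to logarithmic coordinates. Let $X\sim\mu$
and $G\sim\gamma_n$ be independent, and define $Y$ by
$$\delta X_i+G_i=2\sinh Y_i,\qquad i\le n.$$
Let $\nu$ be the law of $Y$ and $\Theta$ its potential, which is smooth and unconditional.

\begin{lemma}\label{l:smooth}
For a suitable universal $\delta>0$, we have $\Theta\succeq\bar\Theta$ and
\begin{equation}\label{self}
D^2\Theta\ge\tfrac13\,\diag\big(1+|\partial_i\Theta|\big).
\end{equation}
\end{lemma}
\begin{proof}
Up to a constant, the potential of $\delta X+G$ is $\Xi(x)=|x|^2/2-F(x)$, where
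$F=\Lambda\big(\Phi(\cdot/\delta)+|\cdot|^2/2\big)$. Fact~\ref{f:order} gives
$\Xi\succeq\bar\Xi$, hence $\Theta\succeq\bar\Theta$.

The matrix $D^2F(x)$ is the covariance of a random vector $z$ with density
proportional to $e^{x\cdot z-|z|^2/2-\Phi(z/\delta)}$. By the Brascamp--Lieb inequality,
$z$ has Poincar\'e constant at most $1$. Let $I=\{i\,;\,|x_i|\le2\}$ and $T\sim\bar\mu$.
For $i\in I$ and $\delta\le1/4$, Fact~\ref{f:order} yields
$$\E z_i^2\le\delta^2\,\frac{\E\,T^2e^{|T|/2}}{\E\,e^{-T^2/2}}\le C\delta^2 .$$
Choose $\delta$ so that this is at most $1/170$.

Condition on $(|z_i|)_{i\in I}$ and $(z_j)_{j\notin I}$. The variables $z_i$, $i\in I$,
become independent, with means $z_i\tanh(x_iz_i)$. The derivative of
$t\tanh(x_it)$ is at most $4|t|$ in absolute value. So for $v\in\R^n$,
\begin{align*}
\var(v\cdot z)&\le\sum_{i\in I}v_i^2\,\E z_i^2
+\var\Big(\sum_{i\in I}v_iz_i\tanh(x_iz_i)+\sum_{j\notin I}v_jz_j\Big)\\
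&\le17\sum_{i\in I}v_i^2\,\E z_i^2+\sum_{j\notin I}v_j^2 .
\end{align*}
Thus $\frac9{10}\diag(\mathbf 1_{|x_i|\le2})\le D^2\Xi(x)\le\id$. Integrating from the
mirror $\{x_i=0\}$ gives $\frac9{10}\min(x_i,2)\le\partial_i\Xi(x)\le x_i$ for $x_i\ge0$.

With $x_i=2\sinh y_i$, we have $\Theta(y)=\Xi(x)-\sum\log\cosh y_i$ up to a constant.
Hence $\partial_i\Theta=\sqrt{4+x_i^2}\,\partial_i\Xi-\tanh y_i$ and
$$D^2\Theta\ge\diag\Big(\tfrac9{10}(4+x_i^2)\mathbf 1_{|x_i|\le2}+x_i\partial_i\Xi-1\Big).$$
If $|x_i|\le2$, the $i$-th entry is at least $2.6$, while $|\partial_i\Theta|\le6$. Otherwise
$w:=x_i\partial_i\Xi\ge3.6$, the entry equals $w-1$, and $|\partial_i\Theta|\le\sqrt2\,w$.
In both cases~\eqref{self} follows.
\end{proof}

The measure $\nu$ is uniformly log-concave, but~\eqref{caff} does not suffice because
$\sinh$ is not Lipschitz. We need a map which contracts large coordinates more
strongly. Let $\lambda$ be the probability measure on $\R$ with density proportional
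to $\exp(-\jb s^{p/2})$, and let $V$ be the potential of $\lambda^{\otimes n}$. Since
$p\le2$, we have $D^2V(u)\le\diag(\jb{u_i}^{-2})$.

\begin{proposition}\label{p:weighted}
There is a Lipschitz gradient map $S$ pushing $\lambda^{\otimes n}$ onto $\nu$ such that
$$0\le DS(u)\le3\,\diag\big(\jb{u_i}^{-1}\big)\ \text{ a.e.},\qquad |S_i(u)|\le\bar S(|u_i|),$$
where $\bar S$ is the non-decreasing map pushing $\lambda$ onto $\bar\nu$.
\end{proposition}

We use entropic regularization, as in the proofs of~\eqref{caff} by Fathi, Gozlan
and Prod'homme~\cite{FGP} and by Chewi and Pooladian~\cite{CP}. The alternation of
upper and lower covariance bounds comes from~\cite{CP}. The new point is that the
bounds depend on the gradient of the unknown function.

\begin{proof}
Fix $\tau>0$ and put $\omega(s)=\jb s/3$. Starting from $\psi_0(y)=3\sum\cosh(y_i/3)$,
run Sinkhorn's iteration:
$$\phi_k(u)=\tau\log\int e^{(u\cdot y-\psi_k(y))/\tau}d\nu(y),\qquad
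\psi_{k+1}(y)=\tau\log\int e^{(u\cdot y-\phi_k(u))/\tau}d\lambda^{\otimes n}(u).$$
These functions are finite, smooth, convex and unconditional. Indeed, $\phi_k$ is
finite because $\psi_k$ is bounded below and $\nu$ has Gaussian tails. It is
superlinear because $\nu$ has full support, and so $\psi_{k+1}$ is finite. By induction,
Fact~\ref{f:order} gives $\psi_k\succeq\bar\psi_k$ and $\phi_k\preceq\bar\phi_k$. We claim that
$$(A_k)\quad D^2\psi_k\ge\diag\Big(\omega(\partial_i\psi_k)-\frac{2\tau}9\Big),
\qquad\qquad(B_k)\quad D^2\phi_k\le\diag\Big(\frac1{\omega(u_i)}\Big).$$
Property $(A_0)$ is immediate.

\smallskip\noindent\emph{$(A_k)$ implies $(B_k)$.}
Fix $u$. The matrix $\tau D^2\phi_k(u)$ is the covariance of the probability measure
proportional to $e^{-Q}$, where $Q(y)=(\psi_k(y)-u\cdot y)/\tau+\Theta(y)$. Let
$d_i=\omega'(u_i)\in[-\frac13,\frac13]$. By convexity,
$\omega(\partial_i\psi_k)\ge\omega(u_i)+\tau d_i(\partial_iQ-\partial_i\Theta)$. Together with
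$(A_k)$ and~\eqref{self}, this gives
$$D^2Q\ge\diag\Big(\frac{\omega(u_i)}\tau+d_i\,\partial_iQ+\frac19\Big).$$
Let $g$ be $C^2$ with compact support, and $L=\Delta-\nabla Q\cdot\nabla$. Integrating by parts,
$$\E\big[d_i\,\partial_iQ\,(\partial_ig)^2\big]=2d_i\,\E\big[\partial_ig\,\partial^2_{ii}g\big]
\ge-\E\Big[\frac19(\partial_ig)^2+(\partial^2_{ii}g)^2\Big].$$
Bochner's formula therefore yields
$$\E(Lg)^2=\E\big[D^2Q\,\nabla g\cdot\nabla g+\|D^2g\|_{HS}^2\big]
\ge\frac1\tau\sum_i\omega(u_i)\,\E(\partial_ig)^2 .$$
By \cite[Lemma~1]{BC}, an inequality $\E(Lg)^2\ge\E[M\nabla g\cdot\nabla g]$ for all such $g$,
with $M>0$, implies $\var(f)\le\E[M^{-1}\nabla f\cdot\nabla f]$. Linear functions $f$ give $(B_k)$.

\smallskip\noindent\emph{$(B_k)$ implies $(A_{k+1})$.}
Fix $y$ and let now $Q(u)=(\phi_k(u)-u\cdot y)/\tau+V(u)$. The probability measure
proportional to $e^{-Q}$ has mean $\nabla\psi_{k+1}(y)$ and covariance
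$\tau D^2\psi_{k+1}(y)$. Given $v\in\R^n$, put $Z_i(u)=\tau v_i\omega(u_i)$ and
$\xi=Z\cdot\nabla Q-\mathrm{div}\,Z$. By $(B_k)$ the integrands below have polynomial
growth, so we may integrate by parts:
$$\E\xi=0,\qquad\E[(v\cdot u)\xi]=\E[v\cdot Z],\qquad
\E\xi^2=\E\Big[D^2Q\,Z\cdot Z+\sum_i(\partial_iZ_i)^2\Big].$$
Using $(B_k)$ and the bound on $D^2V$, we obtain
$$\var(v\cdot u)\ge2\,\E[(v\cdot u)\xi]-\E\xi^2
\ge\sum_iv_i^2\Big(\tau\,\E\,\omega(u_i)-\frac{2\tau^2}9\Big).$$
Jensen's inequality gives $(A_{k+1})$.

\smallskip\noindent\emph{Passage to the limit.}
The probability measure
$$d\pi_k=e^{(u\cdot y-\phi_k(u)-\psi_k(y))/\tau}\,d\lambda^{\otimes n}(u)\,d\nu(y)$$
has marginals $\lambda^{\otimes n}$ and $\nu^{(k)}=e^{(\psi_{k+1}-\psi_k)/\tau}\nu$. Likewise
$e^{(\phi_{k+1}-\phi_k)/\tau}\lambda^{\otimes n}$ has mass one. By Jensen's inequality, the
sequences $\int\psi_k\,d\nu$ and $\int\phi_k\,d\lambda^{\otimes n}$ are non-increasing and
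their sum is non-negative. They are finite for $k=0$, so they converge. The relative
entropy of $\nu$ with respect to $\nu^{(k)}$ is $\tau^{-1}\int(\psi_k-\psi_{k+1})\,d\nu$, and
hence tends to $0$.

Choose $k=k(\tau)$ so that $\nu^{(k)}$ and $\bar\nu^{(k)}$ are within $\tau$ of $\nu$ and
$\bar\nu$ in total variation. By $(B_k)$,
$\int|y-\nabla\phi_k(u)|^2d\pi_k\le3n\tau$. So the image of $\lambda^{\otimes n}$ by
$\nabla\phi_k$ tends weakly to $\nu$ as $\tau\to0$, and the same holds with bars. The maps
$\nabla\phi_k$ and $\bar\phi_k'$ are $3$-Lipschitz and vanish at $0$. Let $S$ and $\bar S$
be their limits along a subsequence. The two estimates follow from $(B_k)$ and
$\phi_k\preceq\bar\phi_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unc}]
For $t\ge0$, uniformly in $p\in[1,2]$,
$$\nu_p([t,\infty))\approx\jb t^{1-p}e^{-t^p},\qquad
\lambda([t,\infty))\approx\jb t^{1-p/2}e^{-\jb t^{p/2}}.$$
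Let $\chi$ be the increasing map pushing $\nu_p$ onto $\lambda$. Comparing the logarithms
of the tails gives $\jb{\chi(t)}\approx\jb t^2$. Comparing the ratios of density to tail
then gives $\chi'(t)\approx\jb t$. Thus $\chi'^2\le C\jb\chi$.

Next, $2\sinh\bar S$ pushes $\lambda$ onto the law of $\delta\bar X+\bar G$, whose tail is at
most $Ce^{-ct^p}$. Comparing tails again, $\cosh^2\bar S(s)\le C\jb s$.

Now consider the map $t\mapsto(2\sinh S_i(u))_{i\le n}$, where $u_i=\chi(t_i)$. It is locally
Lipschitz and pushes $\nu_p^{\otimes n}$ onto the law of $\delta X+G$. With
$M=\diag(\jb{u_i}^{1/2})$, its differential is almost everywhere
$$\Big[\diag\big(2\cosh S_i(u)\big)M^{-1}\Big]\,\Big[M\,DS(u)\,M\Big]\,
\Big[M^{-1}\diag\big(\chi'(t_i)\big)\Big].$$
Each factor has norm at most $C$, by Proposition~\ref{p:weighted} and the estimates
above. Finally, Klartag and Putterman~\cite{KP} proved that every log-concave measure
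is the image of its convolution with $\gamma_n$ by a contraction. We apply this to the
law of $\delta X$.
\end{proof}

\begin{remark}
If $-\id\in W$, then $W$ contains $n$ reflections with pairwise orthogonal normals, and
so $\lip{\gamma_n}\mu\le Cs_2(\mu)$. This follows by induction: the stabilizer of $\alpha$ is
a reflection group~\cite[\S1.12]{Hu}, and it contains minus the identity of $\alpha^\perp$.
Central symmetry alone is not enough, as $\Phi=(x_1-x_2)^2+\varepsilon|x|^2$ shows.
\end{remark}

\section{Contractions with invariances}\label{sec:contr}

We return to an arbitrary group $W$. For functions $\varrho,h$ on $\R_+$, put
\begin{equation}\label{defU}
U_\varrho(x)=\sum_\alpha c_\alpha\,\varrho(|x_\alpha|)\quad(x\in\R^n),\qquad
\Psi_h(y)=\sum_\alpha c_\alpha\,h(y_\alpha)\,\alpha\quad(y\in\CC).
\end{equation}
On the boundary of $\CC$, derivatives are taken from inside, so that
$\nabla U_\varrho=\Psi_{\varrho'}$ on $\CC$. In the next statement it is essential that
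$\varrho'(0)$ may be negative. The potential then has a concave kink along every mirror.

\begin{theorem}\label{th:contr}
Let $\varrho\in C^3(\R_+)$ be such that $\varrho'$ is concave, non-decreasing and somewhere
positive, with $\varrho'(0)\le0$. Let $\sigma$ be the probability measure with density
proportional to $e^{-U_\varrho}$. If $\nu=f\sigma$ is a probability measure, with $f$
log-concave and $W$-invariant, then $\lip\sigma\nu\le1$.
\end{theorem}
\begin{proof}
We follow the scheme of~\cite{KM}. Write $U=U_\varrho$. Then $U$ grows at least linearly
and $\nabla U$ at most linearly. Also $f\le f(0)$, since every orbit has barycenter $0$.
Let $(P_t)$ be the semigroup of the diffusion
$$dX_t=\sqrt2\,dB_t-\nabla U(X_t)\,dt,$$
constructed by Girsanov's theorem (set $\nabla U=0$ on the mirrors for this purpose). It is
symmetric in $L^2(\sigma)$ and has positive transition densities, so $P_tf\to1$ in $L^2(\sigma)$.

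We first show that $P_tf$ is log-concave. Consider one step of the Euler scheme,
$$K_\tau f(x)=\E f\big(x-\tau\nabla U(x)+\sqrt{2\tau}\,G\big),\qquad\tau\varrho''(0)\le1 .$$
By Pr\'ekopa's theorem, $H=-\log\E f(\cdot+\sqrt{2\tau}\,G)$ is finite, convex and invariant.
Inside $\CC$, \eqref{decomp} gives $K_\tau f=e^{-H\circ\Psi_h}$ with $h(s)=s-\tau\varrho'(s)$.
This function $h$ is non-negative, non-decreasing and convex. By Lemma~\ref{l:comp} of
the Appendix, $K_\tau f$ agrees off the mirrors with an invariant log-concave function.
Values on the mirrors do not affect the next step, so the same holds for $K_\tau^kf$.

Moreover $K_{t/k}^kf\to P_tf$ pointwise. Indeed, $\nabla U$ is continuous off the mirrors,
where Brownian motion spends no time. Hence the Girsanov densities of the
interpolated schemes converge in probability to that of the diffusion. They all have
mean one, by the linear growth of the drift, so they converge in $L^1$. Consequently,
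for $t>0$, $P_tf=e^{-H_t}$ off the mirrors, with $H_t$ finite and convex.

Let $\nu_t=e^{-H_t}\sigma$, and let $\nabla H_t$ denote the subgradient of least norm. For a
test function $\zeta$, symmetry of $P_t$ and an integration by parts give
$$\frac d{dt}\int\zeta\,d\nu_t=\int(\Delta\zeta-\nabla U\cdot\nabla\zeta)\,d\nu_t
=\int\nabla\zeta\cdot\nabla H_t\,d\nu_t .$$
The function $e^{-H_t}$ has total variation at most $2f(0)$ on each line, and the density
of $\sigma$ decays exponentially. So $\int|\nabla H_t|\,d\nu_t$ is bounded uniformly in $t$.

The superposition principle \cite[Theorem~3.4]{AC} states that a solution of the
continuity equation with integrable velocity is the family of marginals of a
probability measure on integral curves. Here the curves solve $\dot x=\nabla H_t(x)$ on
$[0,T]$. Since $\nabla H_t$ is monotone, the distance between any two of them is
non-decreasing. Thus $x(0)$ is a $1$-Lipschitz function of $x(T)$, and Kirszbraun's theorem
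gives $\lip{\nu_T}\nu\le1$. Let $T\to\infty$ and use Fact~\ref{f:closed}.
\end{proof}

\section{General reflection groups}\label{sec:groups}

\begin{theorem}\label{th:gen}
Let $W$ be a finite reflection group of $\R^n$ with no non-zero fixed vector, and let
$\mu$ be log-concave and $W$-invariant. Then
\begin{enumerate}
\item[(i)] $\lip{\mathcal E_W}\mu\le C\,s_1(\mu)$;
\item[(ii)] $\lip{\gamma_n}\mu\le C\,s_p(\mu)/\sqrt{p-2}$ for $2<p\le3$.
\end{enumerate}
\end{theorem}

A first change of variables will create convexity inside the chambers, at the price of
concave kinks. Theorem~\ref{th:contr} then replaces $\mu$ by an explicit measure, and a
second change of variables removes the kinks. The following computation serves for both.

\begin{lemma}\label{l:jac}
Let $h\in C^3(\R_+)$ with $h(0)=0$ and $1\le h'\le2$. Then $\Psi_h$ extends to an
equivariant $2$-Lipschitz $C^1$ diffeomorphism of $\R^n$, and
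$y_\alpha\le\Psi_h(y)_\alpha\le2y_\alpha$ on $\CC$. The function $J_h=-\log\det D\Psi_h$ is
continuous and invariant. For $y\in\CC$ there are numbers $b_\alpha\in[\frac12,1]$ such that
$$D^2J_h(y)\ge-\sum_\alpha c_\alpha b_\alpha h'''(y_\alpha)\,\alpha\otimes\alpha,$$
and $\partial_\beta J_h(y)=-c_\beta b_\beta h''(0)$ if $y$ lies on the wall $\beta^\perp$.
\end{lemma}
\begin{proof}
The extension is $\nabla U_\varrho$ with $\varrho'=h$. Its differential
$A=\sum c_\alpha h'(|y_\alpha|)\,\alpha\otimes\alpha$ lies between $\id$ and $2\,\id$. This
proves the first assertions, in view of Fact~\ref{f:chamber}. Set
$b_\alpha=A^{-1}\alpha\cdot\alpha$. On $\CC$,
$$\partial_vJ_h=-\sum c_\alpha b_\alpha h''(y_\alpha)v_\alpha,\qquad
\partial_v^2J_h=-\sum c_\alpha b_\alpha h'''(y_\alpha)v_\alpha^2
+\big\|A^{-1/2}(\partial_vA)A^{-1/2}\big\|_{HS}^2 .$$
On a wall, apply~\eqref{wall}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gen}]
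Put $r=1$ in case~(i) and $r=p-2$ in case~(ii), and let
$$a=10^{-5}r,\qquad\kappa=a/16 .$$
Let $\Omega$ be the interior of the support of $\mu$. By Lemma~\ref{l:tail}, we may dilate
$\mu$ by a factor $c/s_p(\mu)$ so that, for $x\in\Omega$ with $x_\alpha>1$,
\begin{equation}\label{slope}
\nabla\Phi(x)\cdot\alpha\ge10^7\ \text{ in case (i)},\qquad
\nabla\Phi(x)\cdot\alpha\ge x_\alpha^{1+r}\ \text{ in case (ii)}.
\end{equation}
Define $\varrho$ by $\varrho(0)=0$, $\varrho'(0)=-a$ and the following choice of $\varrho''$. In
case~(ii), $\varrho''=\kappa$. In case~(i), $\varrho''$ is smooth and non-increasing, equal to
$\kappa$ on $[0,2000]$ and to $0$ on $[3000,\infty)$. Write $U=U_\varrho$, and let $\sigma$ be as
in Theorem~\ref{th:contr}.

\smallskip\noindent\emph{From $\sigma$ to $\mu$.}
Let $h(0)=0$, $h'(0)=1$ and $h''(s)=a(1+s)^{-1-r}$, so that $1\le h'\le2$. The measure
$\mu$ is the image by $\Psi_h$ of a multiple of $e^{-H}\sigma$, where
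$$H=\Phi\circ\Psi_h+J_h-U .$$
The domain $\Psi_h^{-1}(\Omega)$ of $H$ is convex, by Lemma~\ref{l:comp} applied to the gauge
of $\Omega$. We check that $H$ is convex by means of Lemma~\ref{l:glue}.

Take $y\in\CC$ in this domain, and set $x=\Psi_h(y)$ and $\theta=\nabla\Phi(x)\in\CC$. The function
$$\ell=\Phi(x)+\theta\cdot(\Psi_h-x)+J_h-U$$
touches $H$ from below at $y$. By Lemma~\ref{l:jac},
$$D^2\ell(y)\ge\sum_\alpha c_\alpha
\Big(\theta_\alpha h''(y_\alpha)+\tfrac12|h'''(y_\alpha)|-\varrho''(y_\alpha)\Big)\alpha\otimes\alpha .$$
Each coefficient is non-negative. If $y_\alpha\le1$, then $\frac12|h'''(y_\alpha)|\ge\kappa$. If
$y_\alpha>1$ and $\varrho''(y_\alpha)\ne0$, then~\eqref{slope} gives
$\theta_\alpha\ge y_\alpha^{1+r}$ in both cases, so $\theta_\alpha h''(y_\alpha)\ge a/4$.

If $y$ lies on a wall $\beta^\perp$, then $\theta_\beta=0$ and $D\Psi_h(y)\beta$ is parallel to
$\beta$. Therefore $\partial_\beta\ell(y)=-c_\beta b_\beta a+c_\beta a\ge0$. So $H$ is convex, and
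Theorem~\ref{th:contr} gives $\lip\sigma\mu\le2$.

\smallskip\noindent\emph{Removing the kinks of $\sigma$.}
Let $g(0)=0$ and $g'(s)=1+\eta(1-s/1000)_+^3$, with $\eta=2000a\le0.02$. Then
$$g''(0)=-6a,\qquad-6a\le g''\le0,\qquad0\le g'''\le0.192\,\kappa .$$
The measure $\sigma$ is the image by $\Psi_g$ of the probability measure $\tilde\sigma$ with
density proportional to $e^{-\tilde U}$, where $\tilde U=U\circ\Psi_g+J_g$. For $y\in\CC$ put
$$x=\Psi_g(y),\qquad A=D\Psi_g(y),\qquad
\Pi=\sum_{y_\alpha\le1000}c_\alpha\,\alpha\otimes\alpha\le\id .$$
By Lemma~\ref{l:jac},
\begin{equation}\label{hess}
D^2\tilde U(y)\ge A\,D^2U(x)\,A+\sum_{y_\alpha\le1000}c_\alpha
\big(\partial_\alpha U(x)\,g''(y_\alpha)-g'''(y_\alpha)\big)\,\alpha\otimes\alpha .
\end{equation}
The function $U+aN$ is $C^2$ on $\R^n$, with Hessian between $0$ and $\kappa\,\id$, and $N$ is
convex. So Fact~\ref{f:chamber} gives $\partial_\alpha U(x)\le\kappa x_\alpha$. For the indices
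in~\eqref{hess} we have $x_\alpha\le2000$. The sum is therefore at least
$-(12000a+0.192)\kappa\,\Pi\ge-\frac\kappa3\Pi$.

For the first term, note that $D^2U(x)\ge\kappa\Pi$. Since $0\le A-\id\le\eta\Pi$, we have
$(A-\id)^2\le\eta^2\Pi$, and hence $|\Pi^{1/2}Av|\ge(1-\eta)|\Pi^{1/2}v|$ for all $v$. It follows
that $D^2\tilde U\ge0$ on $\CC$. In case~(ii), $D^2U=\kappa\,\id$ and $A\ge\id$, so that
$D^2\tilde U\ge\frac\kappa2\id$. Finally, on a wall $\beta^\perp$,
$$\partial_\beta\tilde U=-ac_\beta\,(A\beta\cdot\beta)+6ac_\beta b_\beta\ge ac_\beta=a\,\partial_\beta N .$$

\smallskip\noindent\emph{Conclusion.}
We have $\lip{\tilde\sigma}\mu\le4$. In case~(ii), Lemma~\ref{l:glue} shows that
$\tilde U-\kappa|\cdot|^2/4$ is convex on $\R^n$. Theorem~\ref{th:contr} with the profile
$\kappa s^2/4$ gives $\lip{\gamma_n}{\tilde\sigma}\le\sqrt{2/\kappa}\le C/\sqrt r$.

In case~(i), $N$ is linear on $\CC$, so the same lemma shows that $\tilde U-aN$ is convex. Apply
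Theorem~\ref{th:contr} with the profile $a\sqrt{s^2+\varepsilon^2}$ and with $f$ proportional to
$e^{aN-\tilde U}$, and let $\varepsilon\to0$. Fact~\ref{f:closed} gives
$\lip{\mathcal E_W}{\tilde\sigma}\le1/a$.
\end{proof}

\begin{remark}
For $p=2$ this argument would require $sh''(s)\ge c$ at infinity, which is impossible
when $h'$ is bounded. Proposition~\ref{p:weighted} overcomes this in the unconditional case.
\end{remark}

\section{Applications to convex bodies and spin systems}\label{sec:appl}

\begin{corollary}\label{c:body}
Let $W$ be as in Theorem~\ref{th:gen}. Let $K$ be a $W$-invariant convex body whose chords
orthogonal to the mirrors have length at most $D$, and let $\mu$ be a $W$-invariant
log-concave measure on $K$. Then $\lip{\gamma_n}\mu\le CD$. Consequently:
\begin{enumerate}
\item The Neumann eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ of $K$ satisfy
$\lambda_k\ge cj/D^2$ whenever $j\ge1$ and $k\ge\binom{n+j-1}n$.
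\item For $k\le n$ and $f:\R^n\to\R^k$ continuous, there is $z\in\R^k$ such that
$$\mu\big(f^{-1}(z)+tB_2^n\big)\ge\gamma_k\big(\tfrac{ct}DB_2^k\big)\qquad\text{for all }t>0 .$$
\end{enumerate}
\end{corollary}
\begin{proof}
We have $s_3(\mu)\le D/2$, so Theorem~\ref{th:gen} provides a $CD$-Lipschitz map $T$. Item~1
follows by composing test functions with $T$ in the min-max principle, as in~\cite{Mi}.
Indeed, the Ornstein--Uhlenbeck operator has $\binom{n+j-1}n$ eigenvalues smaller than $j$.
Gromov's waist theorem~\cite{Gr} is item~2 for $\gamma_n$, with $t$ in place of $ct/D$. We apply
it to $f\circ T$, as in~\cite{K3}.
\end{proof}

\begin{remark}
The estimates of~\cite{MS} rest on covariance bounds for all tilts of $\mu$, and these fail to be
dimension-free here. Let $n=2k$ and consider the unconditional body
$$K=\{(x,y)\in\R^k\times\R^k\,;\ \|x\|_\infty+\|y\|_\infty\le1\}\subset[-1,1]^n .$$
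Tilt its uniform measure by $e^{R\sum(x_i+y_i)}$. The density of $t=\|x\|_\infty$ is then
proportional to $\cosh(Rt)\sinh^{k-1}(Rt)\sinh^k(R-Rt)$. As $R\to\infty$, the tilted measure tends
to the uniform measure on an edge of length $\sqrt n$.
\end{remark}

Next we consider the conservative systems of~\cite{BC}, with an interaction added. Let $V$ be
convex on $\R$, and let $I$ be convex and permutation invariant on $\R^n$; both may take the
value $+\infty$. Whenever it exists, let $\mu_I^{n|m}$ be the probability measure on the
hyperplane $\{\sum x_i=nm\}$ with density proportional to $\exp(-\sum V(x_i)-I(x))$. Take
$(m,\dots,m)$ as the origin, and write $\mu^{2|m}$ for the two-site measure without interaction.

\begin{corollary}
For $2<p\le3$ and all $n\ge2$, $m$ and $I$,
$$\lip{\gamma_{n-1}}{\mu_I^{n|m}}\le\frac C{\sqrt{p-2}}\,\sup_{m'}s_p\big(\mu^{2|m'}\big).$$
\end{corollary}
\begin{proof}
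The symmetric group acts on the hyperplane as a reflection group without fixed vectors. As
observed in~\cite{BC}, for $I=0$ the restrictions to the root lines are measures $\mu^{2|m'}$. The
interaction multiplies them by even log-concave functions, which can only decrease the mean
of $e^{|t/s|^p}$.
\end{proof}

The bound is universal for spins confined to $[0,1]$. It is finite for $V(t)=|t|^q$, $q>2$, with
$p=\min(q,3)$, because $V(m+t)+V(m-t)-2V(m)\ge2|t|^q$.

\section*{Appendix: Convexity across the walls of a chamber}

The chamber $\CC$ is a fundamental domain. If $\beta^\perp$ is one of its walls, the reflection
$R_\beta$ permutes the normals $\alpha\ne\beta$ (see \cite[\S\S1.4, 1.12]{Hu}). Therefore, if
$t_{R_\beta\alpha}=t_\alpha$ for all $\alpha\ne\beta$, then
\begin{equation}\label{wall}
\sum_\alpha c_\alpha t_\alpha\,(\alpha\cdot\beta)=c_\beta t_\beta .
\end{equation}
In particular $\partial_\beta U_\varrho=c_\beta\varrho'(0)$ on this wall. There, $D\Psi_h$ commutes with
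$R_\beta$ and so has $\beta$ as an eigenvector.

For a convex function $H$, $\nabla H$ denotes the subgradient of least norm.

\begin{fact}\label{f:chamber}
Let $H$ be convex and invariant, and let $x\in\CC$ be interior to its domain. Then
$\nabla H(x)\in\CC$, and $\nabla H(x)\cdot\alpha=0$ if $x_\alpha=0$. If $H\in C^2(\R^n)$ and
$k_1\id\le D^2H\le k_2\id$, then $k_1x_\alpha\le\partial_\alpha H(x)\le k_2x_\alpha$.
\end{fact}
\begin{proof}
The map $\nabla H$ is equivariant and monotone. So, along a root line, $\nabla H\cdot\alpha$ is an odd
non-decreasing function of $x_\alpha$.
\end{proof}

\begin{lemma}\label{l:glue}
Let $H$ be continuous and invariant on an invariant open convex set $O$. Assume that at each
$y\in O\cap\CC$, $H$ is touched from below on $O\cap\CC$ by a function $\ell\in C^2(\CC)$ such that
$D^2\ell(y)\ge0$, and $\partial_\beta\ell(y)\ge0$ for each wall $\beta^\perp$ containing $y$. Then $H$
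is convex.
\end{lemma}
\begin{proof}
By continuity, it suffices to consider segments which cross the mirrors transversally and one
at a time. Let $y$ be a point of such a segment and $v$ its direction. We may assume $y\in\CC$.
By Schwarz's criterion, it is enough to show that
$$H(y+tv)+H(y-tv)-2H(y)\ge o(t^2)\qquad(t\to0^+).$$
This is clear if $y$ is interior to $\CC$. Otherwise $y$ lies on a single wall $\beta^\perp$, and we
may take $v_\beta>0$. Then $H(y-tv)=H(y-tR_\beta v)$, and for small $t$ both $y+tv$ and
$y-tR_\beta v$ belong to $\CC$. Taylor's formula for $\ell$ bounds the left-hand side from below by
$2tv_\beta\,\partial_\beta\ell(y)+o(t^2)$.
\end{proof}

\begin{lemma}\label{l:comp}
Let $h\in C^2(\R_+)$ be non-negative, non-decreasing and convex, and let $H:\R^n\to\R$ be convex
and invariant. Then the invariant extension of $H\circ\Psi_h$ from $\CC$ to $\R^n$ is convex.
\end{lemma}
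\begin{proof}
Inside $\CC$, $\Psi_h$ is the gradient of the convex invariant function $U_\varrho$ with $\varrho'=h$.
So $\Psi_h(\CC)\subset\CC$, by Fact~\ref{f:chamber} and continuity. For $y\in\CC$, let $x=\Psi_h(y)$ and
$\theta=\nabla H(x)\in\CC$. The function $\ell=H(x)+\theta\cdot(\Psi_h-x)$ touches $H\circ\Psi_h$ from
below at $y$, and
$$D^2\ell(y)=\sum c_\alpha\theta_\alpha h''(y_\alpha)\,\alpha\otimes\alpha\ge0 .$$
On a wall, $\partial_\beta\ell(y)=(D\Psi_h(y)\beta\cdot\beta)\,\theta_\beta\ge0$. Lemma~\ref{l:glue} applies.
\end{proof}

\end{document}
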